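# PAC Sim-to-Real without Feedback in Arbitrarily Large State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Sim-to-Real reinforcement learning when the real world shares the simulator's hidden dynamics, emits unfamiliar rich observations, and reveals no rewards. In the worst case this problem is unsolvable, and even with rewards its cost can grow polynomially with the number of hidden states. We prove that a small random perturbation of the dynamics, known to the simulator, removes both obstacles. For every finite MDP perturbed in this way, a near-optimal policy can be learned from a number of no-feedback episodes that does not depend on the number of states. No determinism, reachability, rank or coverage condition is needed. The dependence on the decoder class $\Phi$ is $\tilde{\mathcal O}(\log^5|\Phi|)$, and the exponent cannot be lowered below three.

## 1 Introduction

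A simulator can teach an agent what to do in every state, but not which state a real camera image depicts. When the real world supplies neither rewards nor state labels, the agent must infer this correspondence from the way its observations respond to its actions.

Zhong, Deshmukh and Scott (2019) formulated a PAC theory of Sim-to-Real without real-world feedback. They sought a real-world sample complexity essentially free of the number $S$ of hidden states. Their dynamics are deterministic, so the action sequence determines the state. Stochastic dynamics bring two obstacles. First, the dynamics may have a symmetry that the reward lacks, and then no amount of reward-free data suffices. Second, even with rewards and perfectly known dynamics, learning from rich observations can take $S^{\Omega(1)}$ episodes (Amortila et al., 2024).

We show that both obstacles are fragile. Take any finite MDP, multiply each transition probability by an independent random factor close to one, and renormalize. This creates no new transitions and leaves deterministic ones unchanged. We give an algorithm that uses a simulator of the resulting MDP to find a near-optimal real-world policy without feedback, with polynomial sample complexity independent of $S$. The proof shows that a decoder passing a few consistency tests can be substantially wrong on only a few transitions, and then that the geometry of the dynamics identifies those transitions as well. Lower bounds show that the perturbation, its independence from the observation process, and the learner's knowledge of it are each necessary.

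## 2 Related Work

Zhong et al. (2019) identify an environment from the marginal distributions of its observations. Their stated real-world bound is polylogarithmic in $S$. It is the cost of one density estimate, and their proof uses up to $HSA$ such estimates, for horizon $H$ and $A$ actions. They allow overlapping observation distributions and environment-dependent rewards, which we do not.

The closest positive result is that of Liu et al. (2022). Their algorithm reads no real rewards and has sample complexity independent of $S$. It requires a deterministic simulator, tolerates unknown action noise, and competes with a robust policy. We allow arbitrary stochastic dynamics and compete with the optimal policy, but we need a more accurate simulator. Reusing a source policy under new observations is also studied by Mahajan et al. (2026) and Yang et al. (2026).

Rich-observation MDPs were introduced by Krishnamurthy et al. (2016). Algorithms for the decodable case have costs polynomial in $S$ (Du et al., 2019; Misra et al., 2020). Amortila et al. (2024) exhibit one known latent MDP, with two actions, horizon $\mathcal O(\log N)$ and $N$ candidate decoders, that requires $\Omega(N/\log N)$ episodes with rewards. Their positive results need further conditions, such as pushforward coverability or states revealed in hindsight.

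Our model follows smoothed analysis (Spielman and Teng, 2004). Goldwasser et al. (2023) brought this idea to unsupervised translation: randomness shared by two languages, together with a union bound over translators, excludes wrong one-to-one translations. Our sparsity lemma builds on that idea. Their error has a floor, which is large unless the number of possible texts far exceeds the description length of a translator. Our rigidity argument removes the corresponding floor for control.

We also borrow correlation tests from watermarking (Cox et al., 1997; Kirchenbauer et al., 2023), Scheffé sets (Devroye and Lugosi, 2001), the eccentricity function of a metric measure space (Mémoli, 2011), and layer-by-layer training (Ross and Bagnell, 2010; Liu et al., 2022).

## 3 Problem Formulation

The simulator and the real world share hidden states, transitions and rewards. The simulator does not model the real observations. We write $\mathrm{TV}$ for total variation distance.

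### 3.1 Formal Setting

The horizon is $H\ge2$ and there are $A$ actions. The states form finite disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$, and $S=\max_h|\mathcal S_h|$. The observations form disjoint measurable layers $\mathcal X_1,\dots,\mathcal X_{H+1}$.

A *row* is a pair $z=(s,a)$ with $s\in\mathcal S_h$ and $h\le H$. An *edge* is a pair $(z,u)$ with $u\in\mathcal S_{h+1}$, whether or not it has positive probability. The transition kernel $T$ assigns to each row a distribution $T_z$ on the next layer.

At step $h$ the agent sees $x_h\sim D_{s_h}$, chooses $a_h$, and moves to $s_{h+1}\sim T_{s_h,a_h}$. The last observation is $x_{H+1}$. The reward at step $h$ is $r(a_h,s_{h+1})\ge0$, and the total reward is at most one on every feasible trajectory. The emission $D$ is unknown. Real states and rewards are never observed.

Let $V(\pi)$ be the expected total reward of a policy. Let $V^*$ be the optimal value among policies that see the state. We seek, from as few real episodes as possible, an observation-based policy $\hat\pi$ with $V^*-V(\hat\pi)\le\epsilon$.

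### 3.2 Main Assumptions

A *decoder* is a measurable map that sends each $\mathcal X_h$ into $\mathcal S_h$.

**Assumption 1** (*Realizability*). A finite class $\Phi$ of at least two decoders is given. Some $\phi^*\in\Phi$ satisfies $\phi^*(x)=s$ almost surely for $x\sim D_s$, for every state $s$.

We assume no model or smoothness for $D$. In particular, a wrong decoder may use observation noise to imitate the randomness of the dynamics.

**Assumption 2** (*Smoothed dynamics*). A nominal kernel $P$, a number $\sigma\in(0,1]$, and $r,\Phi,D$ are fixed arbitrarily. Then independent variables $\xi_{z,u}$, uniform on $[-1,1]$, are drawn for all edges, and
$$T_z(u)=\frac{P_z(u)e^{\sigma\xi_{z,u}}}{\sum_vP_z(v)e^{\sigma\xi_{z,v}}}.$$

One may think of $P$ as the design of a system and of $\xi$ as small physical deviations from it. The assumption says that the sensors were not chosen with knowledge of these deviations.

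**Assumption 3** (*Calibrated simulator*). The learner knows $P,\sigma,\xi$ and $r$.

Knowing $T$ in place of $\xi$ is enough, since the learner can resample $\xi$ from its conditional law given $T$.

## 4 Methodology

We first compute a state-based policy in the simulator. We then learn to execute it in the real world one layer at a time, discarding decoders whose outputs are inconsistent with $T$.

### 4.1 Policy Learning in the Simulator

The policy must be near-optimal for $T$, while the analysis needs randomness that the policy has not used. We therefore plan with only a coarse part of the perturbation.

Let $\gamma=\epsilon/(10H^2)$. Call a state $s$ *quiet* if each action $a$ has a successor $g(s,a)$ with $P_{s,a}(g(s,a))\ge1-\gamma$. Write $s\sim s'$ if $s=s'$, or if both are quiet and $g(s,\cdot)=g(s',\cdot)$. These notions refer to $P$ as updated in line 3 below.

> **Algorithm 1** Sim2Real$(P,\sigma,\xi,r,\epsilon)$
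>
> 1. Set $m=\lceil32H\sigma/\epsilon\rceil$ and $\tau=\sigma/m$. Cut $[-\sigma,\sigma]$ into $m$ intervals of length $2\tau$.
> 2. For each edge $e$, write $\sigma\xi_e=\mu_e+\tau\xi'_e$, where $\mu_e$ is the midpoint of the interval containing $\sigma\xi_e$.
> 3. Replace each $P_z$ by the normalization of $P_z(u)e^{\mu_{z,u}}$, and replace $\xi$ by $\xi'$.
> 4. Form $\bar P$ from $P$ by replacing each row $(s,a)$ of a quiet state with the point mass at $g(s,a)$.
> 5. Return the optimal policy $\pi$ for $(\bar P,r)$, computed by backward induction with a fixed order for breaking ties.

From now on we condition on the midpoints, and $P,\xi$ denote the updated objects. Thus $P$ and $\pi$ are fixed, and the $\xi_e$ are still independent and uniform on $[-1,1]$. We have
$$T_z(u)=\frac{P_z(u)y_{z,u}}{Z_z},\qquad y_{z,u}=e^{\tau\xi_{z,u}},\qquad Z_z=\sum_vP_z(v)y_{z,v},$$
where $\min\{\sigma,\epsilon/(64H)\}\le\tau\le\epsilon/(32H)$. Since $\tau\le1/64$,
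$$0.96\le y_e,\,Z_z\le1.04,\qquad T_z(u)\le1.04P_z(u),\qquad y_e\text{ has density at most }\frac1{1.92\tau}.\tag{1}$$

Equivalent states have the same optimal $Q$-values under $\bar P$, so $\pi$ is constant on equivalence classes. This is our only use of the form $r(a_h,s_{h+1})$ of the reward.

### 4.2 Consistency Tests

A *sample at step $h$* consists of two independent runs of the policy learned so far, up to step $h$. Both runs then play the same uniformly random action $b$. Primes mark the second run. For a candidate decoder $\phi$ and a challenger $\psi$, each sample yields three statistics.

The *residual* is a vector indexed by edges:
$$Y(z,v)=\mathbf 1\big[\phi(x_{h-1})=\psi(x_{h-1}),\ z=(\phi(x_{h-1}),a_{h-1})\big]\big(\mathbf 1[\phi(x_h)=v]-T_z(v)\big).$$

The *contraction statistic* checks whether two observations have futures as different as $\phi$ predicts. Let
$$\Delta_\phi=\mathrm{TV}(T_{\phi(x_h),b},T_{\phi(x'_h),b}),\qquad B=\{v:T_{\phi(x_h),b}(v)>T_{\phi(x'_h),b}(v)\},$$
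define $\Delta_\psi$ likewise, and put
$$C=\mathbf 1[\Delta_\phi>\Delta_\psi]\big(\Delta_\phi-\mathbf 1[\phi(x_{h+1})\in B]+\mathbf 1[\phi(x'_{h+1})\in B]\big).$$

The *quiet statistic* is
$$Q=\mathbf 1\big[\phi(x_{h-1})\text{ is quiet and }\phi(x_h)\ne g(\phi(x_{h-1}),a_{h-1})\big].$$

Let $\|\cdot\|_{(k)}$ be the norm that sums the $k$ largest absolute entries of a vector, and let $\omega_{z,v}=Z_z\xi_{z,v}$. With bars denoting sample averages, $\phi$ *passes against* $\psi$ if
$$\|\bar Y\|_{(k)}\le\alpha,\qquad|\langle\bar Y,\omega\rangle|\le\alpha,\qquad\bar C\le\alpha,\qquad\bar Q\le2\gamma+\alpha.\tag{2}$$
The first test checks frequent transitions. The second looks for the imprint of the perturbation, and it has power even if no state is visited twice.

### 4.3 Deployment in Real World

> **Algorithm 2** Deploy$(\pi,\Phi,\alpha,\delta)$
>
> 1. Set $L=\log(32H|\Phi|^H/\delta)$, $k=\lceil1250L\tau^{-2}\log(2/\alpha)\rceil$ and $n=\lceil128k/\alpha^2\rceil$.
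> 2. Set $\Phi_1=\Phi$ and $\hat\pi_1\equiv\pi(s_1)$.
> 3. For $h=2,\dots,H$:
>    - Collect $n$ samples at step $h$ using $\hat\pi_1,\dots,\hat\pi_{h-1}$.
>    - Let $\Phi_h$ contain those $\phi\in\Phi_{h-1}$ that pass against every $\psi\in\Phi$.
>    - Choose any $\phi_h\in\Phi_h$ and set $\hat\pi_h=\pi\circ\phi_h$. Report failure if $\Phi_h$ is empty.
> 4. Return $\hat\pi=(\hat\pi_1,\dots,\hat\pi_H)$.

For the main theorem, $\alpha$ is the largest number in $\{1/2,1/4,\dots\}$ satisfying
$$\alpha\le\frac{\delta\tau^3\gamma^6}{7600\,A\,k^2\log\big(ek/(\delta\gamma^3)\big)}.\tag{3}$$
Such a number exists because $k$ grows only logarithmically in $1/\alpha$.

## 5 Result

**Theorem 1 (Main Theorem).** *Let Assumptions 1–3 hold and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$ over the perturbation and the episodes, Sim2Real and Deploy return a policy with $V^*-V(\hat\pi)\le\epsilon$. They use no real-world feedback and at most*
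$$\tilde{\mathcal O}\left(\frac{A^2H^{30}}{\delta^2\epsilon^{12}\min\{\sigma,\epsilon/H\}^{16}}\,\log^5|\Phi|\right)$$
*real episodes. The same guarantee holds if the real world follows any kernel $T^R$, possibly depending on $\xi$, with $\mathrm{TV}(T^R_z,T_z)\le\alpha/(12H)$ for all rows $z$.*

**Proof Sketch.** The full proof is in Appendices A–E.

**(1)** The statistics concentrate at a rate independent of $S$, and $\phi^*$ passes every test.

**(2)** Errors spread over many edges leave a detectable deficit in the correlation with $\xi$. Hence nearly all first errors of a surviving decoder at a given layer lie on $k$ edges.

**(3)** Measure the distance between states by the distance between their next-state distributions. A surviving decoder nearly preserves $T_z$ and nearly never increases distances. It therefore nearly preserves *eccentricity*, the mean distance from a state to a draw from $T_z$.

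**(4)** The perturbation separates the eccentricities of frequent inequivalent states. This excludes harmful errors on the remaining $k$ edges.

**(5)** A coupling shows that $\hat\pi$ acts like $\pi$. ∎

The $\tilde{\mathcal O}$ notation hides logarithms of the displayed quantities, including $\log\log|\Phi|$. It hides nothing that depends on the state or observation space. We have not optimized the exponents, and the algorithm enumerates $\Phi$, so the result is statistical rather than computational.

If $\pi$ uses no edge often, the dependence on $\log|\Phi|$ becomes linear. We can then also allow persistent nuisances, such as lighting that stays fixed during an episode.

**Theorem 2.** *Let Assumptions 1–3 hold, but allow the law of $x_h$ to depend on the whole past as well as on $s_h$. Run Deploy with $\alpha=\tau\gamma/50$. It uses*
$$\tilde{\mathcal O}\big(H^6\tau^{-4}\epsilon^{-2}\log(|\Phi|/\delta)\big)$$
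*episodes. With probability at least $1-\delta$, we have $V^*-V(\hat\pi)\le\epsilon+H^2kp$, where $p$ is the largest probability with which $\pi$ traverses a single edge under $T$.*

The next theorem shows what cannot be improved or removed.

**Theorem 3.** *Let $H=A=2$ and $\sigma\in(0,1]$, and consider learners without feedback.*

*(a) For each even $N$ there are $P,r,\Phi$ with $|\Phi|=N!$ for which every learner using at most $N^3/(240\sigma^2)$ episodes has expected suboptimality at least $1/80$ on some emission satisfying Assumptions 1 and 2.*

*(b) If the emission may depend on $\xi$, then for every $n$, every $n$-episode learner has expected suboptimality at least $1/4$ on some instance with $|\Phi|=2$.*

*(c) The conclusion of (b) also holds under Assumptions 1 and 2 if the learner is told $T$ but neither $P$ nor $\xi$.*

Part (a) is a lower bound of $\tilde\Omega(\sigma^{-2}\log^3|\Phi|)$. With rewards, $\mathcal O(N)$ episodes give constant accuracy on that instance, so missing feedback has a real cost. Theorem 1 shows that the cost is polynomial. Without a simulator, even a learner with rewards needs $\Omega(S)$ episodes to find the rewarding leaf of a deterministic tree, which the perturbation leaves unchanged.

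## 6 Conclusion & Future Work

For every finite MDP, slightly perturbed dynamics carry enough information to replace real-world feedback, at a cost independent of the number of states. The worst-case exponent of $\log|\Phi|$ lies between three and five, and we have not determined it. Other open directions are an oracle-efficient algorithm, a larger tolerated gap between simulated and real dynamics, and observations that do not determine the state.

## Appendix A. Proof of Theorems 1 & 2

We use the bounded differences inequality (McDiarmid, 1989). If $f$ has independent inputs and changing input $i$ changes $f$ by at most $b_i$, then
$$\Pr(f-\mathbb Ef\ge x)\le\exp\Big(-2x^2\Big/\sum_ib_i^2\Big).$$
Probabilities over episodes refer to the kernel $T$ unless stated otherwise.

A *roll-in for step $h$*, where $2\le h\le H$, is a policy $(\pi(s_1),\pi\circ\phi_2,\dots,\pi\circ\phi_{h-1})$ with all $\phi_l\in\Phi$. Fix a roll-in and a candidate $\phi$, take $\psi=\phi^*$, and let $R=\mathbb EY$. Call $\phi$ *plausible* if
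$$\|R\|_{(k)}\le2\alpha,\qquad|\langle R,\omega\rangle|\le2\alpha,\qquad\mathbb EC\le2\alpha,\qquad\mathbb EQ\le2\gamma+2\alpha.\tag{4}$$
Write $e_h=((s_{h-1},a_{h-1}),s_h)$ for the edge by which an episode enters layer $h$, and put $\bar\alpha=50\alpha/\tau$.

**Lemma 4 (Tests).** *For each $\xi$, with probability at least $1-\delta/4$, the decoder $\phi^*$ is never removed and, for every $h$, each member of $\Phi_h$ is plausible for the roll-in used at step $h$.*

**Lemma 5 (Sparsity).** *With probability at least $1-\delta/4$ over $\xi$, the following holds for every $h$, every roll-in and every plausible $\phi$. We have $\|R\|_1\le\bar\alpha$, and there is a set $J$ of at most $k$ edges with*
$$\Pr[\phi(x_{h-1})=s_{h-1},\ \phi(x_h)\ne s_h,\ e_h\notin J]\le\bar\alpha.$$

For $u,v\in\mathcal S_h$ with $2\le h\le H$, and a row $z$ of layer $h-1$, define distance and eccentricity by
$$d(u,v)=\frac1A\sum_a\mathrm{TV}(T_{u,a},T_{v,a}),\qquad F_z(u)=\sum_vT_z(v)d(u,v).$$
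Set
$$\beta=\frac\gamma k,\qquad\ell=2\log\frac e{\delta\gamma^2\beta},\qquad\eta=\frac{\delta\gamma^3\tau^2}{19A\ell}.$$
Condition (3) says exactly that
$$\bar\alpha\le\gamma\eta\beta^2/4.\tag{5}$$
Let
$$\mathcal N(z,u)=\{v\not\sim u:\ |F_z(v)-F_z(u)|\le\eta P_z(u)^2\}.$$
Call the edge $(z,u)$ *ambiguous* if $P_z(u)\ge\beta$ and $P_z(\mathcal N(z,u))>\gamma P_z(u)$. This notion depends on $\xi$ but not on any decoder or roll-in.

**Lemma 6 (Separation).** *With probability at least $1-\delta/2$ over $\xi$, an episode of $\pi$ traverses an ambiguous edge with probability at most $3H\gamma$.*

**Lemma 7 (Rigidity).** *Suppose (5) and the conclusion of Lemma 5 hold. For every $h$, every roll-in and every plausible $\phi$,*
$$\Pr[\phi(x_{h-1})\sim s_{h-1},\ \phi(x_h)\not\sim s_h,\ e_h\text{ is not ambiguous}]\le9\gamma.$$

**Lemma 8 (Value).** *Let $\approx$ be either $\sim$ or equality, and let $\mathcal E$ be a set of edges. Suppose that for all $2\le l\le h\le H$, an episode of $\hat\pi$ satisfies*
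$$\Pr[\phi_h(x_{l-1})\approx s_{l-1},\ \phi_h(x_l)\not\approx s_l,\ e_l\notin\mathcal E]\le9\gamma.\tag{6}$$
*Then $V^*-V(\hat\pi)\le0.7\epsilon+\Pr[\pi\text{ traverses }\mathcal E]$.*

**Proof of Lemma 8.** Since $T_z\ge e^{-2\tau}P_z$, we have $\mathrm{TV}(T_z,\bar P_z)\le2\tau+\gamma$. The values of any policy under $T$ and $\bar P$ therefore differ by at most $H(2\tau+\gamma)$. Hence
$$V^*-V(\pi)\le2H(2\tau+\gamma)\le\epsilon/8+\epsilon/10.$$

Couple episodes of $\pi$ and $\hat\pi$ so that they coincide until their actions first differ. If this happens at step $h$, then $\phi_h(x_h)\not\approx s_h$. Every decoder is correct at layer 1, so there is a first $l\in\{2,\dots,h\}$ with $\phi_h(x_l)\not\approx s_l$. Either the episode of $\pi$ traverses $\mathcal E$, or the event in (6) occurs for $(l,h)$. These events have total probability at most $9\gamma H^2/2=0.45\epsilon$. Adding the bounds proves the lemma. ∎

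**Proof of Theorem 1.** The conclusions of Lemmas 4–6 hold together with probability at least $1-\delta$. For $l\le h$ we have $\phi_h\in\Phi_l$. The roll-in at step $l$ is the initial part of $\hat\pi$, so Lemma 7 gives (6) with the relation $\sim$ and with $\mathcal E$ the ambiguous edges. Lemmas 6 and 8 yield
$$V^*-V(\hat\pi)\le0.7\epsilon+3H\gamma\le0.85\epsilon.$$
Replacing $T$ by $T^R$ changes each value by at most $\alpha/12$, so the suboptimality remains at most $\epsilon$.

At most $2Hn$ episodes are used. We have $k=\tilde{\mathcal O}(H\tau^{-2}\log|\Phi|)$ and $1/\alpha=\tilde{\mathcal O}(Ak^2/(\delta\tau^3\gamma^6))$. Thus $2Hn=\tilde{\mathcal O}(HA^2k^5/(\delta^2\tau^6\gamma^{12}))$, which is the stated bound. ∎

**Proof of Theorem 2.** The proofs of Lemmas 4, 5 and 8 allow history-dependent emissions and do not use (3). Now $\bar\alpha=\gamma$. Let $\mathcal E$ be the union, over $2\le l\le h\le H$, of the sets $J$ given by Lemma 5 for $\phi_h$ at step $l$. Then $|\mathcal E|\le H^2k$, and (6) holds with equality as the relation. Lemma 8 gives the value bound. Substituting $\alpha$ into $2Hn$ gives the episode count. ∎

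## Appendix B. Proof of Lemma 4

Let $\phi=\phi^*$ and let $\psi$ be arbitrary. Given the past, the next decoded state has the law prescribed by $T$. Hence $\mathbb EY=0$, and $\mathbb EQ\le1.04\gamma$ by (1). Also $\mathbb EC=0$, because $T_{s_h,b}(B)-T_{s'_h,b}(B)=\Delta_{\phi^*}$.

Now fix any $\phi,\psi$ and condition on the data collected before step $h$. The $n$ new samples are independent and identically distributed. Write $\mathbb E^R$ for expectation in the real world. Since $\|Y\|_2^2\le2$,
$$\mathbb E^R\|\bar Y-\mathbb E^RY\|_{(k)}\le\sqrt k\,\mathbb E^R\|\bar Y-\mathbb E^RY\|_2\le\sqrt{2k/n}\le\alpha/4.$$
Since $\|Y\|_1\le2$, one sample changes $\|\bar Y-\mathbb E^RY\|_{(k)}$ by at most $4/n$. This norm therefore exceeds $\alpha/2$ with probability at most $e^{-n\alpha^2/128}\le e^{-L}$.

The variables $\langle Y,\omega\rangle$, $C$ and $Q$ have ranges of length at most $5$, $3$ and $1$. Each of their averages deviates from its mean by more than $\alpha/2$ with probability at most $2e^{-n\alpha^2/50}\le2e^{-L}$. A union bound over $h,\phi,\psi$ gives failure probability at most $7H|\Phi|^2e^{-L}\le\delta/4$.

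The laws of one run under $T^R$ and $T$ are within $\alpha/12$ in total variation, and the laws of a pair are within $\alpha/6$. Only $C$ uses both runs. So each scalar mean changes by at most $\alpha/2$, and $\|\mathbb E^RY-\mathbb EY\|_1\le\alpha/3$.

Every statistic in (2) is thus within $\alpha$ of its population counterpart under $T$. It follows that $\phi^*$ passes, and that any decoder passing against $\phi^*$ satisfies (4). ∎

## Appendix C. Proof of Lemma 5

Fix $h$, a roll-in and $\phi$. For a row $z$ of layer $h-1$, let $G_z$ be the event that $(s_{h-1},a_{h-1})=z$ and $\phi(x_{h-1})=s_{h-1}$. Put
$$w(z)=\Pr(G_z),\qquad K_z(v\mid u)=\Pr(\phi(x_h)=v\mid G_z,\ s_h=u),$$
with an arbitrary choice on null events. Then $R(z,\cdot)=w(z)(T_zK_z-T_z)$.

Condition on the perturbations of all rows in layers before $h-1$. This fixes $w$ and $K_z$. The perturbations of the rows of layer $h-1$ remain independent and uniform. All edges below belong to these rows.

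For $u\ne v$ define the error flow $f(z,u,v)=w(z)P_z(u)K_z(v\mid u)$. Define the outflow, inflow and total flow of an edge by
$$o(z,u)=\sum_{v\ne u}f(z,u,v),\qquad i(z,v)=\sum_{u\ne v}f(z,u,v),\qquad c=o+i.$$
These quantities are fixed under the conditioning, and $\sum_ec(e)\le2$. Moreover,
$$Z_zR(z,v)=\sum_{u\ne v}f(z,u,v)y_{z,u}-o(z,v)y_{z,v}.\tag{7}$$

**Choice of $J$.** Order the edges so that $c_1\ge c_2\ge\cdots$. Let $t_j=\sum_{l>j}c_l$ and $\lambda=\tau^2/(1250L)$. Take the least $j\ge0$ for which $t_j\le\alpha$ or $c_{j+1}\le\lambda t_j$.

For $l<j$ we have $t_{l+1}<(1-\lambda)t_l$. If $j\ge1$, then $\alpha<t_{j-1}\le2e^{-\lambda(j-1)}$, so $j\le k$. Let $J$ consist of the first $j$ edges, and put $t=t_j$ and $O=\sum_{e\notin J}o(e)$.

We claim that, outside an event of probability $e^{-L}$, plausibility implies $t\le41\alpha/\tau$. This is clear if $t\le\alpha$. Otherwise $\sum_{e\notin J}c(e)^2\le\lambda t^2$, which we now assume.

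**Correlation with the perturbation.** Condition also on $(\xi_e)_{e\in J}$, and let
$$W=\sum_{(z,v)\notin J}\xi_{z,v}Z_zR(z,v).$$
The inflow terms of (7) contribute zero mean, since $\xi_{z,v}$ is centered and independent of $y_{z,u}$ for $u\ne v$. Also $\mathbb E[\xi e^{\tau\xi}]=\mathbb E[\xi\sinh(\tau\xi)]\ge\tau/3$. Hence $\mathbb EW\le-\tau O/3$.

By (1), changing $\xi_e$ changes the summand indexed by $e$ by at most $2.08c(e)$. It changes the other summands by at most $0.08o(e)$ in total. So $W$ changes by at most $3c(e)$, and
$$W\le-\tau O/3+0.06\tau t\tag{8}$$
except with probability at most $\exp(-2(0.06\tau)^2/(9\lambda))=e^{-L}$.

**Use of plausibility.** Each row of $R$ sums to zero. By (1), (4) and (7),
$$0.96(t-O)-1.04O\le\sum_{(z,v)\notin J}Z_zR(z,v)=-\sum_{(z,v)\in J}Z_zR(z,v)\le2.08\alpha.$$
Thus $O\ge0.48t-1.04\alpha$. Also
$$|W|\le|\langle R,\omega\rangle|+1.04\|R\|_{(k)}\le4.08\alpha.$$
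Substituting both inequalities into (8) gives $0.1\tau t\le4.08\alpha+0.35\tau\alpha\le4.1\alpha$. This proves the claim.

**Conclusion.** By (1), the probability in the lemma is at most $1.04O\le1.04t\le\bar\alpha$. Since $|R(e)|\le1.04c(e)$ for every edge, $\|R\|_1\le2\alpha+1.04t\le\bar\alpha$.

There are at most $H|\Phi|^{H-1}$ choices of $h$, roll-in and $\phi$, and $H|\Phi|^{H-1}e^{-L}\le\delta/4$. The union bound covers every roll-in, including the one that the algorithm selects using $\xi$. ∎

## Appendix D. Proof of Lemma 6

We first show that inequivalent states are unlikely to be close.

**Lemma 9.** *If $u,v\in\mathcal S_h$, $h\le H$ and $u\not\sim v$, then $\Pr[d(u,v)\le x]\le17Ax/(\tau\gamma)$ for all $x>0$.*

**Proof.** Consider a row $z$ with $\max_jP_z(j)<1-\gamma$, and a fixed distribution $q$. We claim that
$$\Pr[\mathrm{TV}(T_z,q)\le x]\le17x/(\tau\gamma).\tag{9}$$
We may assume $x\le0.07$, and we drop the subscript $z$.

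There is a set $G$ with $\gamma\le P(G)\le1/2$. To find it, take an atom of mass at least $\gamma$ if one exists, and otherwise add atoms until their mass lies in $[\gamma,2\gamma]$. Pass to the complement if necessary.

Condition on $y_j$ for $j\notin G$. This fixes $Z_0=\sum_{j\notin G}P(j)y_j\ge0.48$ and $\kappa=q(G^c)/Z_0$. Suppose $\mathrm{TV}(T,q)\le x$. Since $T(G^c)=Z_0/Z$, we have $|1/Z-\kappa|\le x/0.48$, and so $\kappa\ge0.8$. Furthermore,
$$\sum_{j\in G}|\kappa P(j)y_j-q(j)|\le2x+\frac{0.52}{0.48}x\le3.1x.$$
Dividing by $\kappa P(G)$ gives
$$\sum_{j\in G,\ P(j)>0}\frac{P(j)}{P(G)}\left|y_j-\frac{q(j)}{\kappa P(j)}\right|\le\frac{4x}\gamma.$$

At least half of the weight in this sum lies on indices whose absolute difference is at most $8x/\gamma$. By (1), a given index has this property with probability at most $16x/(1.92\tau\gamma)$. Markov's inequality, applied to the total weight of such indices, proves (9).

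If one of the two states, say $u$, is not quiet, choose an action $a$ with $\max_jP_{u,a}(j)<1-\gamma$. The event $d(u,v)\le x$ implies $\mathrm{TV}(T_{u,a},T_{v,a})\le Ax$. Condition on $T_{v,a}$ and apply (9).

If both states are quiet, then $g(u,a)\ne g(v,a)$ for some $a$. In that case $d(u,v)\ge(1-2.08\gamma)/A\ge1/(2A)$ always, and the bound is immediate. ∎

**Proof of Lemma 6.** Fix an edge $(z,u)$ with $P_z(u)\ge\beta$, and a state $v\not\sim u$. We have
$$Z_z\big(F_z(v)-F_z(u)\big)=\sum_jP_z(j)y_{z,j}\big(d(v,j)-d(u,j)\big).$$
The distances depend only on rows in the layer after that of $z$. The right side is therefore affine in $y_{z,u}$, with slope $P_z(u)d(u,v)$.

Given all other perturbations, the event $v\in\mathcal N(z,u)$ confines $y_{z,u}$ to an interval of length $2.08\eta P_z(u)/d(u,v)$. By (1), its conditional probability is at most
$$X=\min\left\{1,\ \frac{1.1\eta P_z(u)}{\tau d(u,v)}\right\}.$$
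Let $x_0=\delta\gamma^2P_z(u)/\ell$. Lemma 9 and the definition of $\eta$ give $\Pr(X\ge x)\le x_0/x$ for $x\in(0,1]$. Integrating, and using $P_z(u)\ge\beta$ and $\log\ell\le\ell/2$,
$$\Pr[v\in\mathcal N(z,u)]\le x_0\log(e/x_0)\le x_0(\ell/2+\log\ell)\le\delta\gamma^2P_z(u).$$
Hence $\mathbb EP_z(\mathcal N(z,u))\le\delta\gamma^2P_z(u)$. By Markov's inequality, the edge is ambiguous with probability at most $\delta\gamma$.

Weight each edge by the probability that $\pi$ traverses it under $P$. These weights do not depend on $\xi$ and sum to at most $H$. By Markov's inequality, the ambiguous edges have total weight at most $2H\gamma$ with probability at least $1-\delta/2$. The probability of any path under $T$ is at most $e^{2\tau H}<1.5$ times its probability under $P$. This proves the lemma. ∎

## Appendix E. Proof of Lemma 7

We keep the notation $G_z$ and $w(z)$ of Appendix C. Because the emission depends only on the current state, we can take $K_z(v\mid u)=K(v\mid u):=D_u(\phi^{-1}(v))$.

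**Distances barely increase.** Condition on both runs of a sample through step $h$, and on $b$. The difference $\mathbf 1[\phi(x_{h+1})\in B]-\mathbf 1[\phi(x'_{h+1})\in B]$ has conditional mean
$$\sum_v\big(T_{s_h,b}(v)-T_{s'_h,b}(v)\big)K(B\mid v)\le\Delta_{\phi^*}.$$
By (4), and by Jensen's inequality applied to the average over $b$,
$$2\alpha\ge\mathbb EC\ge\mathbb E(\Delta_\phi-\Delta_{\phi^*})_+\ge\mathbb E\big(d(\phi(x_h),\phi(x'_h))-d(s_h,s'_h)\big)_+.\tag{10}$$

**Eccentricity is nearly preserved.** For a row $z$, draw $U\sim T_z$ and $\hat U\sim K(\cdot\mid U)$, and let $(U',\hat U')$ be an independent copy. Write $\mathbb E_z$ for expectation over these draws, and put
$$\zeta_z=\mathbb E_z\big(d(\hat U,\hat U')-d(U,U')\big)_+,\qquad\nu_z=\|T_zK-T_z\|_1.$$
Both runs satisfy $G_z$ with probability $w(z)^2$. So (10) gives $\sum_zw(z)^2\zeta_z\le2\alpha$. Lemma 5 gives $\sum_zw(z)\nu_z=\|R\|_1\le\bar\alpha$.

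Let $\Gamma=F_z(\hat U)-F_z(U)$. Since $0\le d\le1$,
$$F_z(\hat U)\le\mathbb E_z[d(\hat U,\hat U')\mid U,\hat U]+\nu_z/2,\qquad F_z(U)=\mathbb E_z[d(U,U')\mid U,\hat U].$$
Thus $\mathbb E_z\Gamma_+\le\zeta_z+\nu_z/2$. Since $0\le F_z\le1$, we also have $|\mathbb E_z\Gamma|\le\nu_z/2$. The identity $|\Gamma|=2\Gamma_+-\Gamma$ now yields
$$\sum_zw(z)^2\,\mathbb E_z|F_z(\hat U)-F_z(U)|\le4\alpha+1.5\bar\alpha\le2\bar\alpha.\tag{11}$$

**Errors after a correctly decoded state.** Consider the part of the event in Lemma 7 on which $\phi(x_{h-1})=s_{h-1}$. Its probability is the sum of $w(z)T_z(u)K(v\mid u)$ over unambiguous edges $(z,u)$ and states $v\not\sim u$. We split this sum into four groups.

1. *$(z,u)\notin J$.* These terms total at most $\bar\alpha$, by Lemma 5.

2. *$(z,u)\in J$ and $w(z)P_z(u)<\beta$.* These total at most $1.04k\beta=1.04\gamma$.

3. *$(z,u)\in J$, $w(z)P_z(u)\ge\beta$ and $v\in\mathcal N(z,u)$.* The edge is unambiguous and $P_z(u)\ge\beta$, so it contributes at most
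$$w(z)(T_zK)(\mathcal N(z,u))\le w(z)T_z(\mathcal N(z,u))+\|R\|_1\le1.04\gamma\,w(z)P_z(u)+\bar\alpha.$$
The total is at most $1.04\gamma+k\bar\alpha$.

4. *$(z,u)\in J$, $w(z)P_z(u)\ge\beta$ and $v\notin\mathcal N(z,u)$.* Here $|F_z(v)-F_z(u)|>\eta P_z(u)^2\ge\eta\beta^2/w(z)$. By (11), the total is at most $2\bar\alpha/(\eta\beta^2)$.

By (5), we have $\bar\alpha\le k\bar\alpha\le\gamma/4$ and $2\bar\alpha/(\eta\beta^2)\le\gamma/2$. The four groups sum to at most $4\gamma$.

**Errors after an equivalent state.** Suppose instead that $\phi(x_{h-1})$ and $s_{h-1}$ are equivalent but distinct. Both are then quiet, with the same map $g$. If $\phi(x_h)\ne s_h$, then either $s_h\ne g(s_{h-1},a_{h-1})$ or $Q=1$. By (1) and (4), this part has probability at most $1.04\gamma+2\gamma+2\alpha\le5\gamma$. The two parts sum to at most $9\gamma$. ∎

## Appendix F. Proof of Theorem 3

In each construction the actions are $0$ and $1$. At $s_1$, action $1$ leads deterministically through states with fixed, known observations and no reward. Action $0$ leads to one of the states $1,\dots,N$, and we write $P,T,\xi_u$ for the quantities of this row. Half of these states have label $\chi(u)=0$ and half have $\chi(u)=1$. The second transition is deterministic and pays one exactly when the action equals the label. Thus $V^*=1$.

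**Part (a).** Let $P$ be uniform, and let action $a$ lead from $u$ to the terminal state $(u,a)$. For a permutation $\rho$ of $\{1,\dots,N\}$, let $u$ emit $\rho(u)$ and let $(u,a)$ emit $(\rho(u),a)$. Let $\Phi$ consist of the $N!$ corresponding decoders. An episode reveals at most one draw of $\rho(u)$ with $u\sim T$. Choose $\rho$ uniformly and independently of $\xi$.

Cut $[-1,1]$ into $N/2$ equal intervals. Each interval contains values $\xi_u$ of both labels with probability at least $(1-1/e)^2>0.39$. From each interval that does, select one oppositely labelled pair $u,v$. The expected number of pairs is at least $0.195N$.

Fix $\xi$ and a selected pair, and let $\rho'$ be $\rho$ with the images of $u$ and $v$ exchanged. All values of $T$ lie in $[e^{-2}/N,e^2/N]$. The Kullback–Leibler divergence between single draws under $\rho$ and $\rho'$ is
$$(T(u)-T(v))\log\frac{T(u)}{T(v)}\le\frac{e^2}N\left(\frac{4\sigma}N\right)^2.$$
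With at most $N^3/(240\sigma^2)$ draws, Pinsker's inequality bounds the total variation distance by $1/2$.

The correct actions on the observation $\rho(u)$ are opposite under $\rho$ and $\rho'$. Averaging over $\rho$, the learner's error probabilities at $u$ and $v$ therefore sum to at least $1/2$. The expected suboptimality is at least
$$0.195N\cdot\frac12\cdot\frac{e^{-2}}N>\frac1{80}.$$
Some fixed $\rho$ attains at least this average.

**A construction for (b) and (c).** Let action $a$ lead from $u$ to the terminal state $\mathbf 1[a=\chi(u)]$. Given a distribution $q$, draw a decoy $\tilde u$ from $q$ conditioned on having the label opposite to $u$.

- In world 1, state $u$ emits $(u,\tilde u)$ and terminal state $j$ emits $j$.
- In world 2, state $u$ emits $(\tilde u,u)$ and terminal state $j$ emits $1-j$.

Let $\Phi$ consist of the two corresponding decoders. In both worlds, the terminal observation indicates whether the action equals the label of the first coordinate. It therefore carries no information about the world. On every pair, the action that wins in one world loses in the other.

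Consider the joint law of the learner's input and $n+1$ emitted pairs, the last of which evaluates the returned policy. If this law differs between the worlds by at most $1/2$ in total variation, the two expected values sum to at most $3/2$. One world then has expected suboptimality at least $1/4$.

We compare both worlds with a symmetric law $\mathbb Q$. Under $\mathbb Q$, the label of the first coordinate of each pair is a fair coin, and each coordinate is drawn from $T$ conditioned on its label.

**Part (b).** Take $P$ uniform and $q=T$. Each world differs from $\mathbb Q$ only in the bias of the label. As $N\to\infty$, $T(\chi=0)\to1/2$ in probability. For fixed $n$, the total variation distance tends to zero.

**Part (c).** Let $\Lambda=10(n+1)$. Draw independent $\theta_u\in[0,\Lambda]$ with density proportional to $e^{-\theta}$. Put $P(u)\propto e^{\theta_u}$ and $q=P$, so the emission does not depend on $\xi$. Give the learner all the numbers $t_u=\theta_u+\sigma\xi_u$, which determine $T$.

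Take as a reference the law under which the pairs are uniform among oppositely labelled pairs and independent of $(\theta,\xi)$. Relative to it, each world and $\mathbb Q$ has a density with one factor for each of the $2(n+1)$ sampled indices. The factor is $e^{\theta_u}$ for an index drawn from $P$ and $e^{t_u}$ for an index drawn from $T$. In each case it is divided by the average of the same quantity over all states or over one label class.

These densities are bounded uniformly in $N$. By the law of large numbers, replacing the averages by expectations changes them by $o(1)$ in $L^1$. The sampled indices are distinct with probability $1-o(1)$.

Up to $o(1)$ in total variation, the indices are therefore uniform, and given the indices the $t_u$ are independent. Unsampled coordinates have their original law. Sampled coordinates have that law tilted by $e^{\theta_u}$ or by $e^{t_u}$.

Under either tilt, $\theta_u$ is uniform on $[0,\Lambda]$ and independent of $\xi_u$. So $t_u$ is within $\sigma/\Lambda$ of uniform in total variation, and the two tilted laws of $t_u$ are within $2/\Lambda$ of each other.

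Each world differs from $\mathbb Q$ only at its $n+1$ decoys. The laws of $t$ and the pairs in the two worlds are thus within $4(n+1)/\Lambda+o(1)$, which is less than $1/2$ for large $N$. Averaging over $\theta$ gives a fixed $P$ and a fixed emission with expected suboptimality at least $1/4$. ∎
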